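\documentclass[runningheads,a4paper,11pt]{llncs}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage[margin=1.2in]{geometry}

\begin{document}

\title{A Single Reduction for Weighted Manipulation of Scoring Rules with Top-truncated Ballots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Single Reduction for Manipulation with Top-truncated Ballots}
\institute{}
\maketitle

\begin{abstract}
When voters may leave candidates unranked, the difficulty of manipulating a scoring rule depends on how the shortened ballots are counted. Menon and Larson classified constructive weighted coalitional manipulation, in the non-unique winner model, for all 3-candidate scoring rules under three evaluation schemes. Their hardness proofs use four reductions and an intermediate subset sum problem. We replace these by one short reduction from Partition, with no case analysis on the scoring vector. It works in the same model for every fixed number of candidates, and for every neutral scheme whose points lie between the rule's lowest and highest scores. Manipulation is in P if some ballot gives the highest score to the preferred candidate and the lowest score to all the others, and it is NP-complete otherwise, even when the non-manipulators cast complete ballots. The same weights also give the known NP-completeness of the problem for 3-candidate Copeland$^\alpha$ with rational $\alpha\in[0,1)$.
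\end{abstract}

\section{Introduction}
A group of voters can sometimes change the outcome of an election by misreporting its preferences, and since the work of Bartholdi et al.\ \cite{bartholdi} it has been customary to ask how hard it is to find such a manipulation. For scoring rules with weighted voters and complete ballots the answer is well understood: apart from plurality and the rule under which everyone always ties, the problem is NP-complete \cite{conitzer,hemaspaandra}.

Many elections, however, let a voter rank a few favorites and stop. Such top-truncated ballots complicate hardness proofs. A typical reduction from Partition offers the manipulators two sensible ballots and forces them to divide their weight evenly between the two. Truncation offers them a third, namely voting for their preferred candidate alone. Depending on the scoring vector, this can be worse than an even mixture of the other two, better than it, or exactly as good.

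Several papers have dealt with this difficulty. Narodytska and Walsh proved hardness for the 3-candidate Borda rule under the round-down and average schemes, the latter by way of 3SAT and a special subset sum problem \cite{nina}. Fitzsimmons and Hemaspaandra handled the average scheme for Borda, even in single-peaked electorates, through a three-part variant of Partition \cite{fitzsimmons}. The closest work, and the subject of this paper, is Menon and Larson's classification of all 3-candidate scoring rules \cite[Theorems 2--6]{menon}.\footnote{Theorem numbers and comparisons refer to the arXiv version of May 2015. There is also a journal version \cite{menonJ}, whose full text we have not compared.} It says that manipulation is always easy under round up, is NP-complete under round down except for plurality and veto, and is NP-complete under the average scheme except for plurality. Their proof has three cases for round down and a fourth reduction for the average scheme. Two of the four start from an auxiliary problem, Fixed-Difference Subset Sum, which needs a hardness proof of its own. Their later treatment of single-peaked electorates also uses four reductions \cite{menonSP}.

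In this paper we prove the classification with one reduction. We use the lexicographic order to select two ballots whose combined effect no other pair of ballots can match, and we arrange the manipulators in pairs, each of which is forced to cast exactly these two. It then no longer matters what other ballots are available. Pairs of weights built from powers of a large base are a known device, used by Faliszewski et al.\ \cite{bribery} and for the auxiliary problems in \cite{fitzsimmons,menon}. What we add is the choice of the two ballots (Lemma~\ref{pair}), which lets that device act directly on the election. The only result we assume is the NP-completeness of Partition. The argument is the same for any fixed number of candidates, so it extends the classification beyond three, and it includes the non-unique winner case of the dichotomy for complete ballots \cite{hemaspaandra}. We also recover the Copeland$^\alpha$ theorem of \cite{fitzsimmons,menon}. The results of \cite{menon} on other rules, on destructive manipulation and on uncertainty are not treated here.

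\section{Preliminaries}
An election has a set $C$ of $m\geq 2$ candidates and a list of voters, each with a non-negative integer weight written in binary. A \emph{top-truncated ballot} lists $k\geq1$ distinct candidates in order of preference, and the remaining candidates are tied below them. It is \emph{complete} if $k=m$.

\subsection{Voting Protocols}
\begin{enumerate}
\item \textbf{Positional scoring rules:} A scoring rule $X$ is given by integers $\alpha_1\geq\cdots\geq\alpha_m$, and a complete ballot awards $\alpha_i$ points to its $i$th candidate. The candidates with the largest weighted total win. Plurality is $\langle1,0,\dots,0\rangle$ and veto is $\langle1,\dots,1,0\rangle$. Two rules are \emph{isomorphic} if they differ by a translation and a positive scaling. Following \cite{nina,menon}, a ballot of length $k<m$ can be counted in three ways.
\begin{enumerate}
\item \textbf{Round up} ($X_\uparrow$): position $i\leq k$ earns $\alpha_i$, and each unranked candidate earns $\alpha_m$.
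\item \textbf{Round down} ($X_\downarrow$): positions $1,\dots,k$ earn $\alpha_{m-k},\dots,\alpha_{m-1}$, and each unranked candidate earns $\alpha_m$.
\item \textbf{Average score} ($X_{av}$): position $i\leq k$ earns $\alpha_i$, and each unranked candidate earns the mean of $\alpha_{k+1},\dots,\alpha_m$.
\end{enumerate}
More generally, an \emph{evaluation scheme} says which incomplete ballots are allowed and how many points each of them awards to each candidate. We require these points to be rational numbers in $[\alpha_m,\alpha_1]$, and we require the scheme to be \emph{neutral}, that is, invariant under renaming the candidates. Complete ballots are always allowed and are scored as above.

\item \textbf{Copeland$^\alpha$:} Here $\alpha\in[0,1]$ is a single rational number. Candidate $a$ beats $b$ if more weight strictly prefers $a$ to $b$ than $b$ to $a$, and they tie if these weights are equal. A candidate earns $1$ for each victory and $\alpha$ for each tie, and those with the most points win.
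\end{enumerate}

\subsection{Manipulation}
We study the following problem of Conitzer et al.\ \cite{conitzer}, always in the non-unique winner model, as in the theorems of \cite{menon} that we reprove.

\begin{definition}[CWCM]
An instance of Constructive Weighted Coalitional Manipulation consists of the weighted ballots $S$ of the non-manipulators, the weights of a set $T$ of manipulators, and a candidate $p$. The question is whether ballots can be chosen for $T$ so that $p$ is among the winners.
\end{definition}

\subsection{Computational Complexity}
Our reduction starts from the following NP-complete problem \cite{karp}.

\begin{definition}[Partition]
The input is a non-empty list of positive integers $k_1,\dots,k_t$ with an even sum $2K$. The question is whether some of them add up to $K$.
\end{definition}

For vectors, $x\leq y$ means that the inequality holds in every coordinate, and the words \emph{greatest} and \emph{incomparable} refer to this partial order. We write $\preceq$ for the lexicographic order. Note that $x\leq y$ implies $x\preceq y$, and that two lexicographic inequalities can be added, the result being strict if either of them is.

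\begin{lemma}\label{pair}
Let $L\subset\mathbb Z^d$ be a finite non-empty set with no greatest element. Then there are incomparable $u,v\in L$ such that, for all $x,y\in L$,
\[
x+y\geq u+v\quad\Longrightarrow\quad\{x,y\}=\{u,v\}.
\]
\end{lemma}

\begin{proof}
Let $u$ be the lexicographically largest element of $L$, and let $v$ be the lexicographically largest element of the non-empty set $\{y\in L: y\not\leq u\}$. Then $v\not\leq u$, and $u\not\leq v$ because $v\prec u$.

Suppose $x+y\geq u+v$. If $x\leq u$ and $y\leq u$, then $2u\geq u+v$, contrary to $v\not\leq u$. So we may assume $y\not\leq u$. Now $x\preceq u$ and $y\preceq v$, while $x+y\succeq u+v$. Hence $x=u$ and $y=v$. \qed
\end{proof}

\begin{lemma}\label{weights}
Let $L,u,v$ be as in Lemma~\ref{pair}, and let $R$ be the largest absolute value of a coordinate of a vector in $L$. Given an instance of Partition, put $M=4KR+1$ and $W=K+\sum_{i=1}^tM^i$. Then a partition exists if and only if there are $x_i,y_i\in L$ with
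\begin{equation}\label{target}
\sum_{i=1}^t\big((M^i+k_i)\,x_i+M^i\,y_i\big)\;\geq\;W(u+v).
\end{equation}
\end{lemma}

\begin{proof}
The left side of \eqref{target} minus the right side is $\sum_{i=0}^tM^ie_i$, where
\[
e_0=\sum_{i=1}^tk_ix_i-K(u+v),\qquad e_i=x_i+y_i-u-v\quad(1\leq i\leq t).
\]
The coordinates of these vectors are integers of absolute value at most $4KR=M-1$.

Suppose that $\{x_j,y_j\}\neq\{u,v\}$ for some $j$, and take the largest such $j$. Then $e_i=0$ for $i>j$, and $e_j$ has a negative coordinate by Lemma~\ref{pair}. In that coordinate, $\sum_iM^ie_i$ is at most $-M^j+(M-1)\sum_{i=0}^{j-1}M^i=-1$, so \eqref{target} fails.

Thus we need only consider choices with $\{x_i,y_i\}=\{u,v\}$ for every $i$. Such a choice is given by an arbitrary set of indices $I=\{i:x_i=u\}$. With $s=\sum_{i\in I}k_i$, inequality \eqref{target} reads $e_0=(s-K)(u-v)\geq0$. Since $u-v$ has both a positive and a negative coordinate, this holds exactly when $s=K$. \qed
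\end{proof}

\section{Constructive Manipulation}
In this section we read Lemma~\ref{weights} as a statement about elections, first for scoring rules and then for Copeland$^\alpha$.

\subsection{Scoring Rules}
Call an allowed ballot \emph{ideal} if it awards $\alpha_1$ points to $p$ and $\alpha_m$ points to every other candidate. By neutrality, whether one exists does not depend on $p$.

\begin{theorem}\label{main}
Fix an $m$-candidate scoring rule and an evaluation scheme (neutral, with points in $[\alpha_m,\alpha_1]$). If an ideal ballot exists, then CWCM is in P. Otherwise it is NP-complete.
\end{theorem}

\begin{proof}
Scale all points by a common factor to make them integers. The \emph{lead} of a ballot is the vector in $\mathbb Z^{m-1}$ that records, for each $c\neq p$, the points it awards to $p$ minus those it awards to $c$. Thus $p$ is a winner exactly when the weighted sum of all the leads is $\geq0$. In particular, the problem is in NP.

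Let $L$ be the set of leads of the allowed ballots. Coordinate $c$ of a lead is at most $\alpha_1-\alpha_m$, and a complete ballot with $p$ first and $c$ last attains this bound. So the lead of a ballot is the greatest element of $L$ exactly when that ballot is ideal. If there is an ideal ballot, it therefore suffices to let every manipulator cast it and count the votes.

If there is none, take $u,v$ from Lemma~\ref{pair}, and let $O_u,O_v$ be ballots with these leads. Let $\pi$ be a cyclic permutation of all $m$ candidates. Given an instance of Partition, take $M$ and $W$ from Lemma~\ref{weights} and form the following election.
\begin{itemize}
\item $S$ consists of the renamed ballots $\pi^jO_u$ and $\pi^jO_v$ for $1\leq j\leq m-1$, each of weight $W$.
\item $T$ has two manipulators for each $1\leq i\leq t$, of weights $M^i+k_i$ and $M^i$.
\end{itemize}
The set $L$ is fixed and the weights have $O(t\log M)$ bits, so this takes polynomial time. For any ballot $O$, the ballots $O,\pi O,\dots,\pi^{m-1}O$ together give all candidates the same score, so their leads sum to zero. Hence the total lead of $S$ is $-W(u+v)$. The manipulators can therefore make $p$ a winner if and only if \eqref{target} can be satisfied, which by Lemma~\ref{weights} happens if and only if a partition exists. \qed
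\end{proof}

It remains to see which rules have an ideal ballot.

\begin{corollary}\label{classify}
Let $X=\langle\alpha_1,\dots,\alpha_m\rangle$ be a fixed scoring rule. CWCM with top-truncated ballots is
\begin{enumerate}
\item in P for $X_\uparrow$;
\item in P for $X_\downarrow$ if the $\alpha_i$ take at most two distinct values, and NP-complete otherwise;
\item in P for $X_{av}$ if $\alpha_2=\cdots=\alpha_m$, and NP-complete otherwise.
\end{enumerate}
\end{corollary}

\begin{proof}
Under round up, the ballot $(p)$ is ideal.

Under round down, suppose first that $\alpha_1=\cdots=\alpha_r$ and $\alpha_{r+1}=\cdots=\alpha_m$ for some $1\leq r<m$. Then a ballot of length $m-r$ headed by $p$ is ideal. Otherwise $\alpha_1>\alpha_j>\alpha_m$ for some $j$. The values awarded by any ballot are those of a final segment of the scoring vector, so a ballot that awards $\alpha_1$ also awards $\alpha_j$ and is not ideal.

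Under the average scheme, every ballot awards $\alpha_1+\cdots+\alpha_m$ points in total, so an ideal ballot can exist only if $\alpha_2=\cdots=\alpha_m$. In that case any complete ballot headed by $p$ is ideal. \qed
\end{proof}

For a non-constant rule with $m=3$, the easy cases of part 2 are the rules isomorphic to plurality or veto, and those of part 3 are the rules isomorphic to plurality. This gives Theorems 4 and 6 of \cite{menon}. The ideal ballots above are explicit, so the algorithms remain polynomial when $m$ and the scoring vector are part of the input, which gives Theorems 2, 3 and 5 of \cite{menon}. The argument for part 3 also applies word for word to the scheme that allows no incomplete ballots, where it yields the non-unique winner case of \cite[Theorem 2.1]{hemaspaandra}.

\paragraph{}
To see why the cases of \cite{menon} have disappeared, consider round down with candidates $p,a,b$ and $\alpha_1>\alpha_2>\alpha_3=0$. The ballots $(p,b,a)$, $(p)$ and $(p,a,b)$ have leads
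\[
(\alpha_1,\alpha_1-\alpha_2),\qquad(\alpha_2,\alpha_2),\qquad(\alpha_1-\alpha_2,\alpha_1).
\]
The middle point lies below, on or above the line through the other two according as $\alpha_1$ is greater than, equal to or less than $\frac32\alpha_2$, and these are the three cases of the original proof. The distinction matters when the coalition can mix ballots in arbitrary proportions. Our weights make each pair of manipulators reach $u+v$ by itself, so only sums of two leads have to be compared, and Lemma~\ref{pair} does this for every $L$ at once.

\subsection{Copeland$^\alpha$}
The next theorem was conjectured for $\alpha=\frac12$ by Narodytska and Walsh \cite{nina}, and was proved independently in \cite{fitzsimmons} and \cite[Theorem 10]{menon}.

\begin{theorem}\label{copeland}
For every rational $\alpha\in[0,1)$, 3-candidate CWCM with top-truncated ballots is NP-complete under Copeland$^\alpha$, even if all ballots in $S$ are complete.
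\end{theorem}

The proof, given in the appendix, uses the election of \cite{menon} with the weights that Lemma~\ref{weights} provides for $L=\{(1,-1),(0,0),(-1,1)\}$. For this $L$, the lemma is a reduction from Partition to Fixed-Difference Subset Sum.\footnote{A sufficiently large base is needed here. The proof of \cite[Theorem 1]{menon} uses consecutive powers of $2$, and it sends the negative Partition instance $1,3$ to the numbers $9,19,8,16$, for which the target $26=19+16-9$ is attained. The statement of that theorem is unaffected, as Lemma~\ref{weights} or the base-4 construction of \cite{fitzsimmons} shows.}

\section{Manipulation when the Non-manipulators' Ballots are Complete}
For their results on uncertainty, Menon and Larson need hardness to persist when only the manipulators may truncate \cite[Theorem 15]{menon}. Our reduction has this strength too, since it uses nothing about $S$ except its total lead.

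\begin{theorem}\label{complete}
In every NP-complete case of Theorem~\ref{main}, and hence of Corollary~\ref{classify}, CWCM remains NP-complete when all ballots in $S$ are required to be complete.
\end{theorem}

The appendix shows how to produce a fixed multiple of the required lead from complete ballots.

\section{Conclusion and Future Work}
For a fixed scoring rule and evaluation scheme, weighted constructive manipulation in the non-unique winner model is easy when a single ballot is best against all rivals at once, and NP-complete otherwise. Table~\ref{results} lists what this criterion says for the standard schemes.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
\textbf{ Voting Rule } & \textbf{ CWCM in P } & \textbf{ CWCM NP-complete }\\ \hline
$X_\uparrow$ & always & --\\
$X_\downarrow$ & \ at most two distinct $\alpha_i$\ \ & \ at least three distinct $\alpha_i$\ \ \\
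$X_{av}$ & $\alpha_2=\alpha_m$ & $\alpha_2>\alpha_m$\\
\ $X$, complete ballots only\ \ & $\alpha_2=\alpha_m$ & $\alpha_2>\alpha_m$\\ \hline
\end{tabular}
\medskip
\caption{CWCM for a fixed scoring rule $X=\langle\alpha_1,\dots,\alpha_m\rangle$ in the non-unique winner model.}
\label{results}
\end{table}

Lemmas~\ref{pair} and~\ref{weights} apply to any finite menu of ballots whose leads have no greatest element, whereas our construction of $S$ relies on the freedom to rename candidates. Restricted domains such as single-peaked preferences \cite{menonSP} do not offer that freedom. It would be interesting to know on which domains the same criterion still decides the complexity of manipulation.

\appendix
\section*{Appendix: Proofs}

\subsubsection{Proof of Theorem \ref{copeland}.}
Winners can be computed in polynomial time, so the problem is in NP. For $L=\{(1,-1),(0,0),(-1,1)\}$, the proof of Lemma~\ref{pair} gives $u=(1,-1)$ and $v=(0,0)$. Given an instance of Partition, let $w_1,\dots,w_{2t}$ be the numbers $M^i+k_i$ and $M^i$ of Lemma~\ref{weights}. They sum to $2W$. The two coordinates of \eqref{target} are opposite inequalities, so a partition exists if and only if $\sum_jw_j\varepsilon_j=W$ for some $\varepsilon_j\in\{1,0,-1\}$.

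Let $S$ consist of the ballot $(b,a,p)$ with weight $3W$ and the ballot $(a,b,p)$ with weight $W$, and give the manipulators the weights $2w_j$. Moving $p$ to the top of a ballot leaves the comparison of $a$ with $b$ unchanged, and it can neither lower the score of $p$ nor raise that of a rival. So we may assume that manipulator $j$ casts $(p,a,b)$, $(p)$ or $(p,b,a)$, which we record as $\varepsilon_j=1$, $0$ or $-1$. Since $S$ and $T$ both weigh $4W$, candidate $p$ ties with both rivals and scores $2\alpha$. If $a$ and $b$ also tie, then all three candidates win. Otherwise one of $a,b$ scores $1+\alpha>2\alpha$ and $p$ loses. The margin of $a$ over $b$ is $2\sum_jw_j\varepsilon_j-2W$, so $p$ can be made a winner exactly when a partition exists. \qed

\subsubsection{Proof of Theorem \ref{complete}.}
We use two standard devices: tying the candidates by cyclic shifts, as in Theorem~\ref{main} (see \cite[Claim 2.3]{hemaspaandra}), and adjusting a tied profile by a swap (see, e.g., \cite{baumeister}). Keep the notation of the proof of Theorem~\ref{main} and put $\delta=\alpha_1-\alpha_m$. This is positive, since otherwise every ballot would be ideal.

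For distinct candidates $c,c'$, choose a complete ballot $O$ with $c$ first and $c'$ last. In the tied profile $O,\pi O,\dots,\pi^{m-1}O$, exchange $c$ and $c'$ in $O$ alone, and call the result $P(c,c')$. The exchange transfers $\delta$ points from $c$ to $c'$.

Now fix $c\neq p$. Relative to a tie, the profiles $P(c,c')$ for all $c'\neq c$ together take $(m-1)\delta$ points from $c$ and give $\delta$ to everyone else. Their total lead is therefore $m\delta$ in coordinate $c$ and zero elsewhere. The profiles $P(c',c)$ have the opposite total lead. Given $z\in\mathbb Z^{m-1}$, take for each $c\neq p$ the family matching the sign of $z_c$, and give its ballots weight $|z_c|$. This yields at most $m(m-1)^2$ complete ballots with total lead $m\delta z$.

Let $S$ be this profile for $z=-W(u+v)$, and multiply the weights of the manipulators by $m\delta$. The condition for $p$ to be a winner is then \eqref{target} multiplied by $m\delta$, and Lemma~\ref{weights} applies as before. \qed

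\end{document}
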